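# MAXIMAL LENGTH AND SURFACE AREA UNDER THE ROLLING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the Minkowski content $L_0(G)$ of a compact, not necessarily connected, set $G\subset(0,1)^d$ can be when a ball of radius $r$ rolls on both sides of its boundary. As $r\to0$, the largest value among sets of volume at most $v\le1/2$ is $r^{-1}v\min\{d,\sqrt{d\log(1/v)}\}$, up to factors independent of $d$ and $v$. Without a volume constraint it is of order $\sqrt d/r$. For $d=2$ we find the exact asymptotic constant for every $v$, and show that hexagonal arrays of discs asymptotically maximize the contour index. For $d\ge3$ and small $r$ we also determine, up to absolute constants, the worst-case bias of the quotient that defines the Minkowski content.

*Keywords:* Minkowski content; rolling condition; reverse isoperimetric inequality; contour index; packing

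2020 Mathematics Subject Classification: Primary 52A40; Secondary 52C17, 62G05

## 1. Introduction

This work concerns the amount of boundary that a smooth set can have inside a fixed window. Pateiro-López and Rodríguez-Casal [11] estimate the surface area $L_0(G)$ of a set $G\subset(0,1)^d$, assuming that a ball of radius $r$ rolls freely in $G$ and in the closure of its complement. Like Cuevas, Fraiman and Rodríguez-Casal [4], they are motivated by the contour index of a planar set, its boundary length divided by the square root of its area. This index measures fragmentation and is smallest for a disc. We study the other end of the scale: how fragmented can a set in their model be?

Later statistical work, such as [1] and [2], concentrates on rates in the sample size. The upper bound on $L_0$ used in [2, Lemma 3] is an unspecified function of $r$ and the diameter. On the geometric side, reverse isoperimetric inequalities under curvature restrictions are known for closed plane curves [7] and for convex bodies [3]. Volume-to-area ratios of particular periodic surfaces have been studied in polymer physics [14].

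The closest general result that we know is due to Nayar [9], who improved a bound of Jog [8]. It states that a union of balls of radius $r$ has surface area at most $d/r$ times its volume. Applied to $G$ and its complement, it bounds $L_0(G)$ by about $d/(2r)$ for small $r$. Parallel slabs, the obvious candidates, give only about $1/(2r)$.

We prove that neither order is correct: the maximum is of order $\sqrt d/r$. More generally, we find its order for every volume constraint, uniformly in the dimension. In the plane we solve the asymptotic problem exactly, by extending Thue's circle packing theorem to parallel sets. As an application, we find the worst-case size of the bias term in the error decomposition of [11].

Section 2 fixes the notation and recalls the tube formula. Section 3 defines the extremal problem. The results and their proofs are in Section 4.

## 2. Notation and previous concepts

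Throughout, $d\ge2$ and $\mu$ is Lebesgue measure. We write $\mathring B(x,r)$ for an open ball and $B(A,\varepsilon)$ for the closed $\varepsilon$-neighborhood of $A$. The closed unit ball of $\mathbb R^k$ is $B_k$, and its volume is $\omega_k$. A constant is *absolute* if it depends on no parameter, including the dimension.

For a compact set $G$ with boundary $T$, put
$$L(\varepsilon)=\frac{\mu(B(T,\varepsilon))}{2\varepsilon},\qquad L_0=L_0(G)=\lim_{\varepsilon\downarrow0}L(\varepsilon).$$
A nonempty compact set $G$ is *$r$-regular* if for every $x\in T$ there is a unit vector $\eta(x)$ such that
$$\mathring B(x-r\eta(x),r)\subset G,\qquad \mathring B(x+r\eta(x),r)\subset G^c .$$
This is the rolling condition of [11]. It is preserved by finite unions of sets at mutual distances at least $2r$.

Let $b$ be the signed distance to $T$, negative inside $G$, and set
$$G_t=\{b\le t\},\qquad \Phi(t)=\mu(G_t).$$
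We use the following known facts; see [16] for the first assertion and [5], [12] for the rest.

**Theorem 1.** *If $G$ is $r$-regular, then $T$ is a $C^1$ hypersurface and $\eta$ is $(1/r)$-Lipschitz. The principal curvatures $\kappa_i\in[-1/r,1/r]$ exist almost everywhere. The map $(x,t)\mapsto x+t\eta(x)$ is a bijection from $T\times(-r,r)$ onto $\{|b|<r\}$, with $b(x+t\eta(x))=t$. On $(-r,r)$ the function $\Phi$ is a polynomial, and*
$$\Phi'(t)=\int_T\prod_{i=1}^{d-1}(1+t\kappa_i)\,d\mathcal H^{d-1}. \tag{1}$$
*In particular, $L_0(G)=\Phi'(0)=\mathcal H^{d-1}(T)$.*

## 3. The extremal problem

Let $\mathcal G_d(r)$ be the family of $r$-regular subsets of $(0,1)^d$, and write $V=(1+2r)^d$. For $0<v\le1$, define
$$M_d(r,v)=\sup\{L_0(G):G\in\mathcal G_d(r),\ \mu(G)\le v\},\qquad \sigma_d(v)=\lim_{r\downarrow0}rM_d(r,v).$$
The case $v=1$ is the unconstrained problem.

To see that the limit exists, take $G\in\mathcal G_d(s)$ with $\mu(G)\le v$. Place copies of $(r/s)G$ in the unit cube along a grid of mesh $(r/s)(1+2s)$. Their union is $r$-regular and has volume at most $v$, so
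$$\liminf_{r\downarrow0}rM_d(r,v)\ge\frac{sL_0(G)}{(1+2s)^d}.$$
Now take the supremum over $G$ and the upper limit as $s\downarrow0$.

Our upper bound involves the sum $S_d=\zeta_1+\dots+\zeta_d$ of independent uniform signs. Set
$$\beta_d(v)=\max\{\mathrm E[S_d\,a(S_d)]:0\le a\le1,\ \mathrm E\,a(S_d)\le v\}.$$
This function is nondecreasing and equals $\frac12\mathrm E|S_d|$ for $v\ge1/2$. For example, $\beta_2(v)=\min\{2v,1/2\}$ and $\beta_3(1)=3/4$, while $\beta_d(1)\sim\sqrt{d/(2\pi)}$ as $d\to\infty$. Finally, put
$$I_d(v)=v\min\left\{d,\sqrt{2d\log(1/v)}\right\}.$$

## 4. Theoretical results

The main result determines the order of $\sigma_d(v)$ in both variables.

**Theorem 2.** (i) *Every $G\in\mathcal G_d(r)$ satisfies $rL_0(G)\le V\beta_d(\mu(G)/V)$.*

(ii) *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $0<v\le1/2$,*
$$c\,I_d(v)\le\sigma_d(v)\le\beta_d(v)\le I_d(v).$$
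*Moreover, $\frac c2\sqrt d\le\sigma_d(1)\le\frac12\mathrm E|S_d|\le\frac12\sqrt d$.*

**Remark 1.** The order $\sqrt d$ depends on having a rolling ball on both sides. A Boolean model of balls of radius $r$ with intensity $1/(\omega_dr^d)$ has surface area $d/(er)$ per unit volume [13, Section 9.1]. Thus the order $d$ in Nayar's bound cannot be improved for unions of balls.

**Theorem 3.** *Let $v_0=\pi/(8\sqrt3)$.*

(i) *For $0<v\le1$,*
$$\sigma_2(v)=\min\left\{2v,\ \frac{v_0+(1-4v_0)v}{1-2v_0},\ \frac12\right\}. \tag{2}$$

(ii) *The largest contour index satisfies*
$$\lim_{r\downarrow0}\ r\sup_{G\in\mathcal G_2(r)}\frac{L_0(G)}{\sqrt{\mu(G)}}=2\sqrt{v_0}=0.952\ldots,$$
*and this limit is attained by hexagonal arrays of discs.*

(iii) *For every $d\ge3$, $\sigma_d(1)\ge\frac12+(\pi-3)v_0>0.532$.*

**Remark 2.** Parallel slabs therefore solve the unconstrained asymptotic problem only when $d=2$. We do not determine $\sigma_3(1)$, which lies in $(0.532,0.75]$. The constant $c$ obtained in Theorem 2 is small, and we have not tried to optimize it.

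The error bound in [11, Proposition 2] contains the bias $|L(\varepsilon)-L_0|$, bounded there by $O(\varepsilon)$. It is classical, and visible from (1), that this bias vanishes for $d=2$ and is $O(\varepsilon^2)$ in general. The next theorem gives its dependence on all the parameters. Let
$$\mathcal B_d(r,\varepsilon)=\sup_{G\in\mathcal G_d(r)}|L(\varepsilon)-L_0|.$$

**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. For each $d\ge3$ there is $r_d>0$ such that, whenever $0<\varepsilon<r\le r_d$,*
$$c'\,\frac{\sqrt d}{r}\min\left\{1,\frac{d\varepsilon^2}{r^2}\right\}\le\mathcal B_d(r,\varepsilon)\le\frac{\sqrt d}{r}\min\left\{1,\frac{d\varepsilon^2}{r^2}\right\}.$$

**Remark 3.** The estimator $L_n$ of [11] never exceeds $L(\varepsilon_n)$, by Proposition 1(i) of that paper. For small $r$, the proof below gives a set in $\mathcal G_d(r)$ for which $L_n\le L_0/2$ whenever $Cr/\sqrt d\le\varepsilon_n<r$, with $C$ absolute. This holds at every sample size.

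### 4.1. Proof of Theorem 2

The proof has three steps. Proposition 1 expresses $\Phi$ through random signs and yields the upper bounds. Proposition 2 constructs a set with a large ratio of area to volume and a rolling radius independent of the dimension. Proposition 3 packs copies of this set into the cube.

**Proposition 1.** *For $G\in\mathcal G_d(r)$ there is a function $a$ with values in $[0,1]$ such that*
$$\Phi(t)=V\,\mathrm E\left[a(S_d)\prod_{i=1}^d\left(1+\frac{t\zeta_i}{r}\right)\right],\qquad|t|<r. \tag{3}$$

*Proof.* Put $u=(r+t)/(2r)$ and expand $\Phi$ in the Bernstein basis:
$$\Phi=\sum_{j=0}^da_j\binom dju^j(1-u)^{d-j}.$$
Each factor in (1) can be written as
$$1+t\kappa_i=(1+r\kappa_i)u+(1-r\kappa_i)(1-u),$$
with nonnegative coefficients. Hence $\Phi'$ has nonnegative coefficients in the Bernstein basis of degree $d-1$. These coefficients are $d(a_{j+1}-a_j)/(2r)$, so
$$0\le\lim_{t\downarrow-r}\Phi(t)=a_0\le\dots\le a_d=\lim_{t\uparrow r}\Phi(t)\le V.$$
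Setting $a(2j-d)=a_j/V$ gives (3). ∎

By (3), $\mu(G)=V\,\mathrm Ea(S_d)$ and $rL_0(G)=V\,\mathrm E[S_da(S_d)]$. This proves Theorem 2(i), and hence $\sigma_d\le\beta_d$.

The bound $\beta_d\le I_d$ is the level-one inequality of Boolean analysis [10, Chapter 5]; we recall its proof. If $0<u=\mathrm Ea(S_d)\le v$, Jensen's inequality gives
$$\exp\left(\frac su\,\mathrm E[S_da(S_d)]\right)\le\frac{\mathrm Ee^{sS_d}}u\le\frac{e^{ds^2/2}}u,\qquad s>0.$$
Optimizing over $s$, and also using $S_d\le d$, we get $\mathrm E[S_da(S_d)]\le I_d(u)$. It remains to note that $I_d$ increases on $(0,1/2]$.

**Proposition 2.** *There is an absolute constant $r_0\in(0,1/4]$ with the following property. For all integers $1\le k\le m$ there exist $\ell>0$ and an $r_0$-regular set*
$$H\subset[-\ell-400,\ell+400]^m\times400B_k$$
*such that*
$$\mu(H)\ge0.99\,(2\ell+802)^m\omega_k,\qquad L_0(H)\ge\frac{\sqrt{km}}{96}\,\mu(H).$$

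*Proof.* Write $z=(x,y)\in\mathbb R^m\times\mathbb R^k$ and $\theta_j=\sqrt m\,x_j$. Define
$$f(x)=\frac1m\sum_{j=1}^m\cos\theta_j,\qquad g(x)=\frac1m\sum_{j=1}^m\cos2\theta_j .$$
Then $\|\nabla f\|\le1$ and $\|\nabla g\|\le2$, and both Hessians have operator norm at most $4$. Moreover,
$$\|\nabla f\|^2=\frac{1-g}2,\qquad\partial_jg=4\cos\theta_j\,\partial_jf,\qquad\Delta f=-mf,\qquad\Delta g=-4mg. \tag{4}$$

The level sets of $f$ have large area, but they bend sharply near the critical points of $f$. By (4), $g=1$ at all those points, whereas $g$ has mean zero. We therefore subtract from $f$ a multiple of $g$ that grows with $\|y\|$. This supplies a gradient in the $y$-direction where the gradient in the $x$-direction is small.

Let $Q'=[-\ell',\ell']^m$ and $Q=[-\ell,\ell]^m$, where $\ell=\ell'+w$. If $w$ is large enough in terms of $m$ alone, mollification gives a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $Q'$, is supported in the interior of $Q$, and satisfies
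$$\|\nabla\chi\|,\ \|D^2\chi\|\le10^{-5}.$$
Fix such a $w$. Then take $\ell'$ to be a multiple of $\pi/\sqrt m$ so large that
$$(\ell+401)^m\le(1+400^{-k})\,\ell'^m. \tag{5}$$

Put
$$\gamma=\frac1{3200},\qquad\alpha=\frac1{16}\sqrt{\frac km},\qquad\rho(z)=\operatorname{dist}(z,Q\times\{0\}),$$
$$h=f-\gamma\rho g,\qquad\psi(\rho)=(3-\rho)_+^2-(\rho-384)_+^2 .$$
Finally, define
$$F=\chi\,(h-\alpha+\psi(\rho))+(1-\chi)(2-\rho),\qquad H=\{\rho\le400,\ F\ge0\}.$$
For $\rho\le400$ we have $\gamma\rho\le1/8$, and so $|h-\alpha|<2$. Consequently,
$$F>0\ \text{ if }\rho\le1,\qquad F<0\ \text{ if }386\le\rho\le400. \tag{6}$$
In particular $H\supset Q\times B_k$, and (5) gives the required lower bound on $\mu(H)$. The other assertions rest on two lemmas.

**Lemma 1.** *The set $H$ is $r_0$-regular for an absolute constant $r_0\in(0,1/4]$.*

*Proof.* We work in the shell $\{1/2<\rho<400\}$. If $P$ is the metric projection onto the convex set $Q\times\{0\}$, then $z-Pz$ is 1-Lipschitz. Hence $\nabla\rho=(z-Pz)/\|z-Pz\|$ is 2-Lipschitz in the shell. Each of $\chi,f,g,\rho,\psi(\rho)$ is therefore bounded there, with a bounded and locally Lipschitz gradient, and all these bounds are absolute. It follows that $\nabla F$ is $K$-Lipschitz on every ball contained in the shell, with $K$ absolute.

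We claim that $\|\nabla F\|\ge\gamma/2$ throughout the shell. If $x$ lies outside the support of $\chi$, then $\|\nabla F\|=1$. Otherwise $\rho=\|y\|$ near $z$. Since $\psi'\le0$, the radial derivative in $y$ satisfies
$$-\partial_\rho F\ge\chi\gamma g+1-\chi .$$
The right-hand side is at least $\gamma/2$ if $g\ge1/2$ or $\chi\le1/2$.

Suppose instead that $g<1/2$ and $\chi>1/2$. By (4),
$$\partial_jh=(1-4\gamma\rho\cos\theta_j)\,\partial_jf,\qquad\text{so}\qquad\|\nabla_xh\|\ge\tfrac12\|\nabla f\|\ge\tfrac14 .$$
We also have
$$\nabla_xF=\chi\nabla_xh+(h-\alpha+\psi-2+\rho)\nabla\chi,$$
and the coefficient of $\nabla\chi$ is less than $1000$ in absolute value. Thus $\|\nabla_xF\|\ge1/8-1/100$, which proves the claim.

Set $r_0=\min\{1/4,\gamma/(2K)\}$ and let $z_0\in\partial H$. By (6), $F(z_0)=0$ and the ball of radius $2r_0$ about $z_0$ lies in the shell. Put $\eta=-\nabla F(z_0)/\|\nabla F(z_0)\|$. For $z\in\mathring B(z_0\mp r_0\eta,r_0)$ we have $\mp\langle\eta,z-z_0\rangle>\|z-z_0\|^2/(2r_0)$. Taylor's formula then gives
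$$\pm F(z)>\left(\frac{\gamma}{4r_0}-\frac K2\right)\|z-z_0\|^2\ge0 .$$
So the first ball lies in $H$ and the second in $H^c$. ∎

**Lemma 2.** *If $x$ is uniform on $Q'$ and $0\le\lambda\le1/8$, then $\mathrm P(f(x)-\lambda g(x)\ge\alpha)\ge64^{-k}$.*

*Proof.* The variables $\xi_j=\cos\theta_j-\lambda\cos2\theta_j$ are independent and centered, with variance $s^2\ge1/2$ and $|\xi_j|\le9/8$. Hence $\mathrm E\xi_j^4\le3s^4$.

Let $Y$ be a sum of some of the $\xi_j$, normalized to have variance one. Then $\mathrm EY^4\le3$, so Hölder's inequality gives $\mathrm E|Y|\ge1/2$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathrm EY_+\le\tfrac18+\mathrm P(Y>\tfrac18)^{1/2},$$
and therefore $\mathrm P(Y>1/8)\ge1/64$.

Split the indices into $k$ blocks, each of size at least $m/(2k)$. With probability at least $64^{-k}$, every block sum exceeds $\frac1{16}\sqrt{m/k}$. On that event $\sum_j\xi_j\ge m\alpha$. ∎

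We return to the proposition. Let
$$D=Q'\times\{3\le\|y\|\le400\},\qquad\Lambda=(2\ell')^m\omega_k .$$
Since $\psi=0$ on $[3,384]$, Lemma 2 gives
$$\mu(H\cap D)\ge64^{-k}(384^k-3^k)\Lambda\ge3^k\Lambda .$$
The part of $H\setminus D$ with $x\in Q'$ has volume at most $3^k\Lambda$. By (5), the remaining part has volume at most $\Lambda$. Hence $\mu(H\cap D)\ge\mu(H)/3$.

Consider the vector field
$$W=\left(-\nabla f+\tfrac14\gamma\|y\|\nabla g,\ 0\right)\mathbf 1_D,\qquad\|W\|\le2 .$$
It has no $y$-component, and its $j$th component vanishes at $x_j=\pm\ell'$. Its distributional divergence therefore has no boundary term, and equals $mh\mathbf 1_D$ by (4). On $H\cap D$ we have $\chi=1$ and $\psi\le0$, so $h\ge\alpha$. Applying the divergence theorem on $H$ to mollifications of $W$ and passing to the limit, we obtain
$$2L_0(H)\ge\int_{H\cap D}mh\ge\frac{\sqrt{km}}{16}\cdot\frac{\mu(H)}3 .$$
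This completes the proof of Proposition 2. ∎

**Proposition 3.** *If $1\le k\le d/2$ and $0<u\le1000^{-k}$, then $\sigma_d(u)\ge r_0u\sqrt{kd}/140$.*

*Proof.* Take $H$ from Proposition 2 with $m=d-k$, and let $N=r_0/r$. We place translates of $H$ in $(0,N)^d$. Their $x$-centers lie on a grid of mesh $2\ell+802$. Their $y$-centers form a maximal 802-separated subset of $[401,N-401]^k$, which has at least $(N-802)^k/(802^k\omega_k)$ points.

The translates are at mutual distances at least $2$, so any union of them is $r_0$-regular. As $N\to\infty$ they occupy a fraction at least $0.99\cdot802^{-k}-o(1)$ of the cube, and this eventually exceeds $u$. Discard translates until the fraction is first at most $u$; it is then $u-o(1)$. Scaling by $1/N$ gives $G\in\mathcal G_d(r)$ with $\mu(G)\le u$ and
$$rL_0(G)\ge r_0\frac{\sqrt{km}}{96}\,(u-o(1)).$$
Since $m\ge d/2$, the result follows. ∎

To finish the proof of Theorem 2, given $v\le1/2$, choose
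$$k=\max\left\{1,\min\left\{\left\lfloor\frac d2\right\rfloor,\left\lfloor\frac{\log(1/v)}{\log1000}\right\rfloor\right\}\right\},\qquad u=\min\{v,1000^{-k}\}.$$
Then $u\ge v/1000$ and $k\ge\min\{d/3,\log(1/v)/14\}$. Proposition 3 gives $\sigma_d(v)\ge\sigma_d(u)\ge cI_d(v)$. The lower bound for $\sigma_d(1)$ follows because $I_d(1/2)\ge\sqrt d/2$. ∎

### 4.2. Proof of Theorem 3

The first and third bounds in (2) come from Theorem 2(i). The middle bound comes from the next proposition, which reduces to Thue's density bound $\pi/\sqrt{12}$ when $B(A,s)$ consists of disjoint discs. A different extension of Thue's bound involving the Euler characteristic is due to Folkman and Graham [6]. The second-derivative estimate (9) is classical; see Sz.-Nagy [15].

**Proposition 4.** *Let $A$ be a nonempty compact subset of a flat square torus of area $V$, and let $U(s)=\mu(B(A,s))$. In the sense of distributions on $0<s<\sqrt V/10$,*
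$$\left(\sqrt3-\frac\pi2\right)s^2U''(s)\le\pi\,(V-U(s)). \tag{7}$$

*Proof.* Under Hausdorff convergence of $A$, the functions $U$ converge boundedly almost everywhere, and (7) passes to the limit. We may therefore assume that $A$ is finite and in general position.

Let $\Omega_s$ be the closure of the complement of $B(A,s)$. Its boundary has length $U'(s)$. Since Voronoi cells are star-shaped, $U'(s)/s$ is nonincreasing. Thus $U''$ has no positive singular part, and it suffices to prove (7) away from the finitely many radii at which the combinatorial structure of $\partial\Omega_s$ changes.

The boundary consists of concave arcs of radius $s$. A corner formed by two circles whose centers are at distance $e$ has exterior angle $\phi=2\arcsin(e/(2s))$. In this proof $\chi$ denotes the Euler characteristic. For each component $C$ of $\Omega_s$, the Gauss–Bonnet formula reads
$$\frac{\mathcal H^1(\partial C)}s=\sum_{\text{corners of }C}\phi-2\pi\chi(C). \tag{8}$$
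Summing over components, multiplying by $s$ and differentiating gives
$$U''(s)=\sum\left(\phi-2\tan\frac\phi2\right)-2\pi\chi(\Omega_s)\le-2\pi\chi(\Omega_s). \tag{9}$$

Fix a nonexceptional radius $t$, and let $t\le s<2t/\sqrt3$. Call a pair of centers, and any corner that it forms, *long* if the centers are at least $2t$ apart. Define
$$N(s)=\#\{\text{long corners of }\Omega_s\}-2\chi(\Omega_s).$$
We claim that $N$ is nondecreasing on this interval. A triangle of circumradius less than $2t/\sqrt3$ has at most two long sides. In general position, $\partial\Omega_s$ changes in only three ways.

1. Two circles become tangent. Two long corners appear and $\chi(\Omega_s)$ increases by one, so $N$ is unchanged.
2. Three circles meet at the circumcenter of an acute triangle. A triangular component disappears, together with at most two long corners, so $N$ does not decrease.
3. Three circles meet at the circumcenter of an obtuse triangle. The corners of the two shorter sides are replaced by the corner of the longest side, and $\chi(\Omega_s)$ is unchanged. At most one of the old corners is long, and if one is, so is the new corner.

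This proves the claim. Together with (9), it gives $\pi N(s)\ge U''(t)$.

Put $\delta=\arccos(t/s)<\pi/6$. A long corner has $\phi\ge\pi-2\delta$. Suppose that a component $C$ has $n$ long corners, and let $\nu=n-2\chi(C)$. Since $\chi(C)\le1$, we have $n\le\nu+2$. If $\nu\ge1$, then $n\le3\nu$, and (8) gives
$$\frac{\mathcal H^1(\partial C)}s\ge\pi\nu-2\delta n\ge(\pi-6\delta)\nu .$$
The inequality between the outer terms is trivial if $\nu\le0$. Summing over components yields $U'(s)\ge s(\pi-6\delta)N(s)$. Consequently,
$$V-U(t)\ge\frac{U''(t)}\pi\int_t^{2t/\sqrt3}s\left(\pi-6\arccos\frac ts\right)ds=\frac{U''(t)}\pi\left(\sqrt3-\frac\pi2\right)t^2 .\qquad∎$$

*Proof of Theorem 3(i).* Let $G\in\mathcal G_2(r)$ with $r<1/20$, and put $A=\{b\le-r\}$. We regard $A$ as a subset of the torus obtained from $[-r,1+r]^2$, which has area $V$. By Theorem 1, $U(s)=\Phi(s-r)$ for $0<s<2r$, where
$$\Phi(t)=\mu(G)+L_0t+qt^2$$
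for some constant $q$. Letting $t\downarrow-r$ in $\Phi(t)\ge0$ gives $qr^2\ge rL_0-\mu(G)$. Letting $s\uparrow2r$ in (7) gives
$$V\ge\mu(G)+rL_0+(v_0^{-1}-3)\,qr^2 .$$
Since $v_0<1/4$, these two inequalities imply
$$rL_0\le\frac{v_0V+(1-4v_0)\mu(G)}{1-2v_0}.$$
Write $\varphi(v)$ for the right-hand side of (2), a nondecreasing function. Using Theorem 2(i) as well, we have shown that
$$rL_0(G)\le V\varphi(\mu(G)/V). \tag{10}$$
Hence $\sigma_2\le\varphi$.

For the converse, consider the limit of $(\mu(G),rL_0(G))$ for three patterns. Empty space gives $(0,0)$. Discs of radius $r$ centered on a hexagonal lattice of spacing $4r$ give $(v_0,2v_0)$. The $r$-neighborhoods of parallel segments at spacing $4r$ give $(1/2,1/2)$.

These are the vertices of the graph of $\varphi$ on $[0,1/2]$. Intermediate points are obtained by filling two rectangles, separated by a corridor of width $2r$, with two of the patterns. Deleting a vanishing proportion of the components enforces the volume constraint. ∎

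*Proof of Theorem 3(ii).* The concave increasing function $2\sqrt{v_0v}$ is at least $\varphi(v)$ at $v=0,v_0,1/2$, and hence everywhere. By (10),
$$\frac{L_0(G)}{\sqrt{\mu(G)}}\le2\sqrt{v_0}\,\frac{1+2r}r .$$
The hexagonal arrays attain this bound asymptotically. ∎

*Proof of Theorem 3(iii).* Take a hexagonal packing of open discs of radius $2$. Let $P$ be the square $[0,N]^2$ with those discs removed that lie inside it. Put
$$A=P\times(4\mathbb Z\cap[0,N])\times[0,N]^{d-3}.$$
A point at distance less than $2$ from any one factor has a unique nearest point in that factor. Thus $A$ has reach at least $2$. By [5, Theorem 4.8], if $\operatorname{dist}(z,A)=1$ and $a$ is the nearest point, then $\operatorname{dist}(a+2(z-a),A)=2$. It follows that $B(A,1)$ is 1-regular.

Consider first $d=3$. There are $N/4+O(1)$ layers, each with $(1+o(1))N^2/(8\sqrt3)$ holes. Each hole replaces two flat discs, of total area $8\pi$, by the inner half of a torus, of area
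$$\int_{-\pi/2}^{\pi/2}2\pi(2-\cos\theta)\,d\theta=4\pi^2-4\pi .$$
The area per unit volume therefore tends to
$$\frac14\left(2+\frac{4\pi^2-12\pi}{8\sqrt3}\right)=\frac12+(\pi-3)v_0 .$$
For $d>3$, the boundary contains the product of this surface with $[0,N]^{d-3}$. Scaling by $1/(N+3)$ and translating into the unit cube completes the proof. ∎

### 4.3. Proof of Theorem 4

The upper bound follows from Proposition 1. For the lower bound we use the sets of Theorem 2 and their parallel sets.

*Upper bound.* Take $r_d$ so small that $V\le2$, and put $\tau=\varepsilon\sqrt d/r$. If $\tau\ge1$, then $L_0$ and $L(\varepsilon)\le V/(2\varepsilon)$ both lie in $[0,\sqrt d/r]$, which suffices.

Suppose that $\tau<1$. For $j\ge1$, the elementary symmetric polynomial $e_j$ of $\zeta_1,\dots,\zeta_d$ has mean zero and variance $\binom dj\le d^j/j!$. Since $|a-\frac12|\le\frac12$, we get $|\mathrm E[a(S_d)e_j]|\le\frac12\sqrt{d^j/j!}$. Expanding (3) in $L(\varepsilon)=(\Phi(\varepsilon)-\Phi(-\varepsilon))/(2\varepsilon)$ gives
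$$|L(\varepsilon)-L_0|\le\frac{V\sqrt d}{2r}\sum_{j=3,5,\dots}\frac{\tau^{j-1}}{\sqrt{j!}}\le\frac{\sqrt d}r\,\tau^2 .$$

*Lower bound.* Write $\mathcal B=\mathcal B_d(r,\varepsilon)$. By Theorem 2 and a slight rescaling, there is an absolute $c_1\in(0,1]$ such that, for all $s$ small enough in terms of $d$, some $s$-regular set $G$ satisfies
$$B(G,s)\subset(0,1)^d,\qquad L_0(G)\ge c_1\sqrt d/s. \tag{11}$$
We distinguish three cases.

*Case 1: $3\le d<16/c_1^2$.* Take balls of radius $r$ whose centers form a maximal $4r$-separated subset of $[2r,1-2r]^d$. Their total volume is at least $5^{-d}$ for small $r$. By the binomial formula, each ball contributes at least $\omega_dr^{d-3}\varepsilon^2$ to $L(\varepsilon)-L_0$. Thus $\mathcal B\ge5^{-d}\varepsilon^2/r^3$. This suffices because $d$ is bounded by an absolute constant.

*Case 2: $\varepsilon\ge r/(c_1\sqrt d)$.* Use (11) with $s=r$. Then $L(\varepsilon)\le1/(2\varepsilon)\le L_0/2$, so $\mathcal B\ge c_1\sqrt d/(2r)$.

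*Case 3: $d\ge16/c_1^2$ and $\varepsilon<r/(c_1\sqrt d)$.* Use (11) with $s=2r/c_1$, so that $\varepsilon<s/(2\sqrt d)$. Let $p=\Phi'$ and $|t|\le s/2$.

At the boundary point $x+t\eta(x)$, the set $G_t$ has the inner ball $\mathring B(x-s\eta(x),s+t)$ and the outer ball $\mathring B(x+s\eta(x),s-t)$. Hence $G_t\in\mathcal G_d(r)$. The $\varepsilon$-neighborhood of its boundary is $\{|b-t|\le\varepsilon\}$, so its bias is
$$\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon p(t+u)\,du-p(t)=\frac{\varepsilon^2}6\,\bar p''(t),\qquad\text{where}\quad\bar p(t)=\int_{-\varepsilon}^\varepsilon\frac{3(\varepsilon-|u|)^2}{2\varepsilon^3}\,p(t+u)\,du .$$
The identity follows from two integrations by parts. Therefore $|\bar p''|\le6\mathcal B/\varepsilon^2$ on $[-s/2,s/2]$.

The kernel defining $\bar p$ is an even probability density. Thus $\bar p\ge0$ on this interval, and its integral there is at most $\mu(B(G,s))\le1$. For $|u|\le\varepsilon$, formula (1) and the arithmetic–geometric mean inequality give
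$$\frac{p(u)+p(-u)}2\ge L_0\left(1-\frac{u^2}{s^2}\right)^{d/2}\ge\frac{L_0}2 .$$
Hence $\bar p(0)\ge L_0/2$.

Let $w=2/L_0$, which is at most $s/2$ by (11) and the assumption on $d$. Taylor's formula yields
$$1\ge\int_{-w}^w\bar p\ge2w\,\bar p(0)-\frac{2\mathcal Bw^3}{\varepsilon^2}\ge2-\frac{2\mathcal Bw^3}{\varepsilon^2}.$$
It follows that
$$\mathcal B\ge\frac{\varepsilon^2L_0^3}{16}\ge\frac{c_1^6}{128}\,\frac{d^{3/2}\varepsilon^2}{r^3}.$$
The three cases together prove the theorem. ∎

## References

[1] AARON, C., CHOLAQUIDIS, A. AND FRAIMAN, R. (2020). Estimation of surface area. arXiv:2007.08484.

[2] ARIAS-CASTRO, E. AND RODRÍGUEZ-CASAL, A. (2015). On estimating the perimeter using the alpha-shape. arXiv:1507.00065.

[3] CHERNOV, R., DRACH, K. AND TATARKO, K. (2019). A sausage body is a unique solution for a reverse isoperimetric problem. *Adv. Math.* **353,** 431–445.

[4] CUEVAS, A., FRAIMAN, R. AND RODRÍGUEZ-CASAL, A. (2007). A nonparametric approach to the estimation of lengths and surface areas. *Ann. Statist.* **35,** 1031–1051.

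[5] FEDERER, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* **93,** 418–491.

[6] FOLKMAN, J. H. AND GRAHAM, R. L. (1969). A packing inequality for compact convex subsets of the plane. *Canad. Math. Bull.* **12,** 745–752.

[7] HOWARD, R. AND TREIBERGS, A. (1995). A reverse isoperimetric inequality, stability and extremal theorems for plane curves with bounded curvature. *Rocky Mountain J. Math.* **25,** 635–684.

[8] JOG, V. (2020). Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.

[9] NAYAR, P. (2021). Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680.

[10] O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[11] PATEIRO-LÓPEZ, B. AND RODRÍGUEZ-CASAL, A. (2008). Length and surface area estimation under smoothness restrictions. *Adv. Appl. Prob.* **40,** 348–358.

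[12] RATAJ, J. AND ZÄHLE, M. (2019). *Curvature Measures of Singular Sets*. Springer, Cham.

[13] SCHNEIDER, R. AND WEIL, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

[14] SCHRÖDER-TURK, G. E., FOGDEN, A. AND HYDE, S. T. (2007). Local v/a variations as a measure of structural packing frustration in bicontinuous mesophases, and geometric arguments for an alternating Im3m (I-WP) phase in block-copolymers with polydispersity. *Eur. Phys. J. B* **59,** 115–126.

[15] SZ.-NAGY, B. (1959). Über Parallelmengen nichtkonvexer ebener Bereiche. *Acta Sci. Math. (Szeged)* **20,** 36–47.

[16] WALTHER, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* **22,** 301–316.
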